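# A tight trade-off between cut value and margin in rounding the weighted anchored MAX-CUT SDP

Claude

*Autonomous unpublished manuscript*

**Overview & Key Findings:**

- ▶ **Question:** Worah's subcohort algorithm keeps expected margins within a factor $2/\pi$. We determine how far this factor can be raised for anchored signed MAX-CUT with *arbitrary edge weights and prescribed margins*.
- ▶ **Lower Bound:** A rounding that always keeps a fraction $\alpha_{GW}-\varepsilon$ of the SDP value has margin factor at most $2/\pi+O(1/\log(1/\varepsilon))$. So **$2/\pi$ is optimal at the Goemans-Williamson ratio** $\alpha_{GW}=0.878\ldots$
- ▶ **Hardness:** The same bound holds for all polynomial-time algorithms, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
- ▶ **Matching Algorithm:** With triangle inequalities through the anchor, an explicit rounding attains $2/\pi+\Omega(1/\log(1/\varepsilon))$. A small gain $\Delta$ in margin therefore costs $e^{-\Theta(1/\Delta)}$ in ratio.

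## 1. Motivation: Is the Margin Factor 2/π Necessary?

**Two Guarantees From One Hyperplane:** Worah (*AISTATS*, 2026) selects patients by solving a signed MAX-CUT SDP with a distinguished vector $v_0$, the anchor. Linear constraints tie each patient's score on a gene test to the *bias* $b_i=\langle v_0,v_i\rangle$. The rounding must therefore respect the biases as well as the objective.

A random hyperplane gives $\mathbb E[z_0z_i]=\frac2\pi\arcsin b_i$, which has the sign of $b_i$ and at least $2/\pi$ of its size. This is how we read the margin guarantee quoted as Theorem 3 on Worah's poster. The same hyperplane satisfies each edge with probability at least $\alpha_{GW}$ times its SDP contribution (Goemans & Williamson, 1995).

The loss in margin looks avoidable. Replacing the anchor coordinate of the Gaussian normal by $\pm1$ raises the factor at small biases to $\sqrt{2/\pi}$. We show that every such improvement costs cut value.

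**What Was Known:**

- ▶ **No Margins:** The ratio $\alpha_{GW}$ is optimal for the SDP (Feige & Schechtman, 2002) and under the Unique Games Conjecture (Khot et al., 2007; Mossel et al., 2010).
- ▶ **Full Margins:** Raghavendra & Tan (2012) preserve biases exactly at ratio about $0.858$. Austrin & Stanković (2019) prove matching Unique Games hardness for cardinality-constrained MAX-CUT.
- ▶ **Scaled Margins:** Austrin, Benabbas & Georgiou (2016) shrink all biases by a common factor and reach $0.8736$.
- ▶ **Closest Lower Bound:** Brakensiek, Huang, Potechin & Zwick (2025) show, with computer assistance, that an exact balance constraint can force the ratio below $0.87853$.

Hyperplane rounding itself violates exact balance, so the last result does not locate the margin factor at which a loss begins. We know of no earlier result that identifies this factor or the size of the loss beyond it.

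## 2. Abstract Problem, SDP & Guarantees

**Abstract Problem Statement:** An instance has vertices $0,1,\dots,n$, with anchor $0$, and nonnegatively weighted edges. A *cut edge* asks for $z_i\ne z_j$, and a *join edge* asks for $z_i=z_j$. Each vertex $i\geq1$ has a prescribed margin $m_i\in[-1,1]$. A random $z\in\{\pm1\}^{n+1}$ is **$\beta$-feasible** if
$$m_i\,\mathbb E[z_0z_i]\ge\beta m_i^2\qquad\text{for all }i\ge 1.$$
OPT is the largest expected satisfied weight of a $1$-feasible $z$. An **$(\alpha,\beta)$-algorithm** runs in randomized polynomial time and outputs a $\beta$-feasible $z$ of expected weight at least $\alpha\cdot\mathrm{OPT}$.

**Anchored SDP:** For unit vectors with $\rho_{ij}=\langle v_i,v_j\rangle$, maximize the weighted sum of $(1-\rho_{ij})/2$ over cut edges and $(1+\rho_{ij})/2$ over join edges, subject to
$$m_ib_i\ge m_i^2\quad(i\ge1),\qquad |b_i\pm b_j|\le1\pm\rho_{ij}\quad(\text{all edges}).$$
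The second family consists of the triangle inequalities through the anchor. They say that $b_i,b_j,\rho_{ij}$ are the moments of a pair of random signs. Clearly $\mathrm{SDP}\ge\mathrm{OPT}$, so hyperplane rounding is an $(\alpha_{GW},2/\pi)$-algorithm. As usual, we ignore finite precision in solving the SDP and sampling Gaussians.

Throughout, $c,C$ are positive absolute constants, and $\varepsilon>0$ is sufficiently small.

> **Theorem 1 (Lower bound).** Let $\beta=2/\pi+C/\log(1/\varepsilon)$, with $C$ large enough.
>
> (a) There is a finite instance, with cut edges only, on which every $\beta$-feasible $z$ has expected weight below $(\alpha_{GW}-\varepsilon)\,\mathrm{SDP}$.
>
> (b) If the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, there is no $(\alpha_{GW}-\varepsilon,\beta)$-algorithm.

> **Theorem 2 (Matching algorithm).** Let $\beta=2/\pi+c/\log(1/\varepsilon)$, with $c$ small enough. Every feasible SDP solution can be rounded in polynomial time to a $\beta$-feasible $z$ that satisfies each edge with probability at least $\alpha_{GW}-\varepsilon$ times its unweighted SDP contribution.

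Part (a) remains true without the triangle inequalities, since dropping them only increases the SDP value. A proof of the Unique Games Conjecture (Khot, 2002) has been announced (OpenAI, 2026). We keep it as a hypothesis.

**Threshold Schemes:** Let $\varphi,\Phi$ be the standard normal density and distribution function, and let $Z$ be a standard normal variable. Put
$$\mu(t)=2\Phi(t)-1,\qquad a(b)=\frac b{\sqrt{1-b^2}},\qquad \Gamma_r(t,t')=\mathbb E[\operatorname{sgn}(t+X)\operatorname{sgn}(t'+X')],$$
where $X,X'$ are standard normals with correlation $r$.

Write $v_i=b_iv_0+\sqrt{1-b_i^2}\,v_i^\perp$. A *threshold scheme* (Lewin, Livnat & Zwick, 2002) is a jointly measurable random function $t$ with values in $[-\infty,\infty]$. It outputs $z_0=1$ and $z_i=\operatorname{sgn}(t(b_i)+\langle g,v_i^\perp\rangle)$ for an independent standard Gaussian vector $g$. Up to a global sign, hyperplane rounding is the scheme $t(b)=|Z|\,a(b)$.

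**Critical Edges:** Let $\theta$ be the unique angle at which the ratio $\alpha_{GW}$ is attained, and put
$$\rho=\cos\theta=-0.689\ldots,\qquad c_*=1-2\theta/\pi,\qquad e=(1,0),\qquad e'=(\cos\theta,\sin\theta).$$
Consider an edge with vectors $e,e'$, and let $p\in\mathbb R^2$ be the projection of the anchor onto their plane. The biases and the correlation of the perpendicular parts are
$$b=\langle p,e\rangle,\qquad b'=\langle p,e'\rangle,\qquad r(p)=\frac{\rho-bb'}{\sqrt{(1-b^2)(1-b'^2)}}.$$
Hyperplane rounding has $\mathbb E[zz']=c_*$ on all these edges. Theorem 1 rests on the following converse.

> **Theorem 3 (Rigidity).** There is a constant $R_0\in(0,1/10]$ with the following property. Suppose a threshold scheme satisfies
> $$\mathbb E\,\Gamma_{r(p)}(t(b),t(b'))\le c_*+\varepsilon\qquad\text{for all }|p|\le R_0.$$
> Then there is a real random variable $G$, determined by $t$, such that:
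>
> (i) $\displaystyle\int_{|b|\le R_0/2}\mathbb E\,|\mu(t(b))-\mu(Ga(b))|\,db\le C\varepsilon^{1/4}$.
>
> (ii) $|\mathbb Ee^{-\lambda G^2}-\mathbb Ee^{-\lambda Z^2}|\le C\varepsilon^{1/20}$ whenever $\varepsilon^{1/20}\le\lambda\le\lambda_0:=R_0^2/16$.
>
> (iii) $\mathbb E\,\mu(t(b))\le\big(2/\pi+C/\log(1/\varepsilon)\big)\,b$ for some $b\in(0,R_0)$.

Sections 3–5 prove Theorem 3. Section 6 deduces Theorem 1, and Section 7 proves Theorem 2.

## 3. Gaussian Stability: Halfplanes Stay Optimal After Reweighting

**Standard Facts:** Norms are taken with respect to Gaussian measure, and $f^{=j}$ is the degree-$j$ Hermite part of $f$. For a unit vector $\mathbf n$, let $h_{\mathbf n}(x)=\operatorname{sgn}\langle\mathbf n,x\rangle$.

- ▶ **(F1) Derivatives.** For $|r|<1$,
$$\partial_t\Gamma_r=2\varphi(t)\,\mu\Big(\frac{t'-rt}{\sqrt{1-r^2}}\Big),\qquad|\partial_r\Gamma_r|\le\frac{2}{\pi\sqrt{1-r^2}}.$$
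In particular, $|\Gamma_r(t,t')-\Gamma_r(s,t')|\le|\mu(t)-\mu(s)|$.
- ▶ **(F2) Borell (1985).** Let $x,x'$ be $r$-correlated standard Gaussian vectors with $-1<r<0$. If $f,f'$ take values in $[-1,1]$ and have means $\mu(t),\mu(t')$, then $\mathbb E f(x)f'(x')\ge\Gamma_r(t,t')$.
- ▶ **(F3) Equality case.** If $r=\rho$ and $|f|\le 1$, then $\mathbb Ef(x)f(x')\ge c_*$, with equality only when $f=h_{\mathbf n}$ almost everywhere for some $\mathbf n$.
- ▶ **(F4) Nelson (1973).** $\sum_js^j\|u^{=j}\|_2^2\le\|u\|_{1+s}^2$ for $0\le s\le1$.

For (F3), write $\mathbb Ef(x)f(x')=\sum_j\rho^j\|f^{=j}\|_2^2$. The even part of $f$ contributes a positive amount unless it vanishes. The odd part contributes at least $c_*$, by (F2). At equality, $f$ maximizes the strictly convex form $\sum_j|\rho|^j\|f^{=j}\|_2^2$ among mean-zero functions bounded by $1$, so it is $\pm1$-valued. Mossel & Neeman (2015) prove that only halfspaces maximize noise stability among sets of a given measure.

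**Reweighted Edges:** Let $M$ be a $2\times2$ matrix of independent standard normals. Then $x=Me$ and $x'=Me'$ are $\rho$-correlated. Call $w(M)$ **$\eta$-admissible** if
$$e^{-\eta\|M\|_F^2}\le w(M)\le1,\qquad w(MO)=w(M)\ \text{ for all }O\in O(2).$$
Define $D_w(f)=\mathbb E[w\cdot(f(x)f(x')-c_*)]$.

**Lemma 4.** *There are $\eta,c>0$ such that the following holds. Let $w$ be $\eta$-admissible, let $f:\mathbb R^2\to[-1,1]$ be measurable, and let the unit vector $\mathbf n$ maximize $\mathbb E[f(x)\langle\mathbf n,x\rangle]$. Then*
$$D_w(f)\ge c\,\|f-h_{\mathbf n}\|_1^2 .$$

Mossel & Neeman (2015) and Eldan (2015) give dimension-free stability estimates for $w=1$. We need only the plane, but we need the weight to cause no additive error. The proof combines compactness with a second variation, as is common in quantitative isoperimetry (Cicalese & Leonardi, 2012).

**Proof.** If the lemma fails, there is a sequence of triples $(\eta,w,f)$ with $\eta\to0$ and
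$$D_w(f)<\eta\,\|f-h_{\mathbf n}\|_1^2.\tag{1}$$
Asymptotic notation refers to this sequence. Rotating $M$ on the left preserves admissibility, so we may take $\mathbf n=(1,0)$. Write $x=(x_1,y)$ and $h=\operatorname{sgn}x_1$. Then $\mathbb E[fy]=0$ and $\mathbb E[fx_1]\ge0$.

Under the weight $w$, the direction of the first row of $M$ is uniform. Hence $D_w(h)=0$, and (1) forces $f\neq h$.

**Step 1: $f$ converges to $h$.** Pass to a subsequence on which $f$ converges weakly in $L^2$. The form $\sum_j\rho^j\|f^{=j}\|_2^2$ is weakly continuous on bounded sets, and $\mathbb E|w-1|\to0$. By (1) and (F3), the limit is some $h_{\mathbf n'}$. The two moment conditions give $\mathbf n'=(1,0)$. Thus $\|f-h\|_1=1-\mathbb E[fh]\to0$.

Put $k=|\rho|/\sin\theta$ and
$$g=f-h,\qquad \tilde g=e^{-\eta|x|^2}g,\qquad N=\mathbb E\big[|\tilde g(x)|\,\mu(k|x_1|)\big].$$
Then $|g|\le2$, $gh\le0$ and $0<N\to0$. A reflection exchanges $e$ and $e'$, so
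$$D_w(f)=2\,\mathbb E[w\,g(x)h(x')]+\mathbb E[w\,g(x)g(x')].$$

**Step 2: The linear term.** Write $x'=\rho x+\sin\theta\,x^\perp$, where $x^\perp$ is the second column of $M$. The weight is even in $x^\perp$. Averaging $h(x')$ over $\pm x^\perp$ gives $-h(x)\mathbf 1\{|x_1^\perp|<k|x_1|\}$. Using the lower bound on $w$ and integrating out $x^\perp$,
$$\mathbb E[w\,g(x)h(x')]=\mathbb E\big[w\,|g(x)|\,\mathbf 1\{|x_1^\perp|<k|x_1|\}\big]\ge\frac N{1+2\eta}.\tag{2}$$

**Step 3: A thin strip.** Let $\tau=N^{1/10}$, $g_0=\tilde g\,\mathbf 1\{|x_1|\le\tau\}$ and $g_1=\tilde g-g_0$. Then $\|g_1\|_1\le N/\mu(k\tau)=O(N^{0.9})$. Define
$$S_+(y)=\int_{-\tau}^0|g_0|\,dx_1,\qquad S_-(y)=\int_0^\tau|g_0|\,dx_1,\qquad S=S_+-S_-=\int g_0\,dx_1 .$$
Since $|g_0|\le2$, we have $\int|g_0||x_1|\,dx_1\ge(S_+^2+S_-^2)/4$. On the strip, $\mu(k|x_1|)\varphi(x_1)=(1+o(1))k|x_1|/\pi$. Therefore
$$\|S\|_2^2\le\|S_+\|_2^2+\|S_-\|_2^2\le(4\pi/k+o(1))N.\tag{3}$$

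Let $\hat S_j$ be the normalized Hermite coefficients of $S$. Apply Cauchy–Schwarz on the strip and Hölder's inequality off it. Since $\|g_1\|_{4/3}=O(N^{0.675})$, we get
$$0=\mathbb E[gy]=\mathbb E[e^{\eta|x|^2}(g_0+g_1)y]=\varphi(0)\hat S_1+o(\sqrt N).$$
Hence $\hat S_1=o(\sqrt N)$. The same two estimates give $\|g\|_1=O(\sqrt N)$.

**Step 4: The quadratic term on the strip.** The quadratic term equals $\mathbb E[\tilde w\,\tilde g(x)\tilde g(x')]$, where $\tilde w=we^{\eta(|x|^2+|x'|^2)}$. Note that $|\log\tilde w|\le C\eta(|x|^2+|x'|^2)$.

Let $\varphi_\rho$ be the bivariate normal density with correlation $\rho$. Fix $\eta_0>0$ small enough that the kernel
$$e^{\eta_0(y^2+y'^2)}\frac{\varphi_\rho(y,y')}{\varphi(y)\varphi(y')}$$
is square-integrable for the product Gaussian measure. This is possible because $2/(1\pm\rho)>1$. When $|x_1|,|x_1'|\le\tau$,
$$\Big|\tilde w\,\varphi_\rho(x_1,x_1')-\frac1{2\pi\sin\theta}\Big|\le o(1)\,e^{\eta_0(y^2+y'^2)}.$$
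By Cauchy–Schwarz and (3), this error contributes $o(N)$. Since $\hat S_1^2=o(N)$ and $\rho^j\ge-|\rho|^3$ for $j\ne1$, (3) gives
$$\mathbb E[\tilde w\,g_0(x)g_0(x')]=\frac{\sum_j\rho^j\hat S_j^2}{2\pi\sin\theta}+o(N)\ge-(2\rho^2+o(1))N.\tag{4}$$

**Step 5: The remaining terms.** Let $\|u\|_*^2=\sum_j|\rho|^j\|u^{=j}\|_2^2$, so that $|\mathbb Eu(x)v(x')|\le\|u\|_*\|v\|_*$. Bounding the joint density of the first coordinates by its maximum gives
$$\big\||g_0|\big\|_*^2\le\frac{\|S_++S_-\|_2^2}{2\pi\sin\theta}=O(N).$$
By (F4), $\big\||g_1|\big\|_*\le\|g_1\|_{1.7}=O(N^{0.52})$. Thus $\mathbb E|g_i(x)g_j(x')|=O(N^{1.02})$ for $(i,j)\ne(0,0)$. Since $\|\tilde w\|_{101}=O(1)$ and $|g_i|\le2$, Hölder's inequality bounds the corresponding weighted terms by $O(N^{1.02/1.01})=o(N)$.

With (2) and (4), we obtain $D_w(f)\ge(2-2\rho^2-o(1))N$. This contradicts (1), because $\|g\|_1^2=O(N)$. ∎

## 4. Rigidity: The Scheme Must Imitate a Gaussian Hyperplane

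Fix $R_0=\min(\sqrt\eta,1/10)$, with $\eta$ from Lemma 4.

**Proof of Theorem 3(i).** Choose $\sigma$ so that $e^{-R_0^2/(2\sigma^2)}=\varepsilon$, and name the rows of $M$ as $p/\sigma$ and $Y$. Then $\Pr[|p|>R_0]=\varepsilon$ and $x=(b/\sigma,\langle Y,e\rangle)$. Define
$$w=\exp\Big(-\frac{\langle p,Y\rangle^2}{2(1-|p|^2)}\Big)\ \text{ if }|p|\le R_0,\qquad w=1\ \text{ otherwise}.$$
This weight is $\eta$-admissible. For $|p|\le R_0$, it turns the density of $Y$ into $\sqrt{1-|p|^2}$ times the density of $\mathcal N(0,I-pp^\top)$. Under the latter law, $\langle Y,e\rangle/\sqrt{1-b^2}$ and $\langle Y,e'\rangle/\sqrt{1-b'^2}$ are standard normals with correlation $r(p)$.

For each outcome of $t$, set $f(b/\sigma,y)=\operatorname{sgn}(y+\sqrt{1-b^2}\,t(b))$ when $|b|\le R_0$, and $f=1$ elsewhere. By hypothesis, the event $|p|\le R_0$ contributes at most $\varepsilon$ to $\mathbb E_tD_w(f)$. Its complement contributes at most $2\varepsilon$. Lemma 4 therefore gives
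$$\mathbb E_t\|f-h_{\mathbf n}\|_1\le C\sqrt\varepsilon .$$

Since $f$ is nondecreasing in $y$, we may take $\mathbf n=(n_1,n_2)$ with $n_2\ge0$. If $n_2=0$, tilt $\mathbf n$ by the angle $\sqrt\varepsilon$ to make $n_2>0$. This changes only the constant. Put $G=n_1/(\sigma n_2)$, so that $h_{\mathbf n}(b/\sigma,y)=\operatorname{sgn}(y+Gb)$.

The density of $\mathcal N(0,1-b^2)$ is at most $2\varphi$, so
$$\Delta(b):=\mathbb E|\mu(t(b))-\mu(Ga(b))|\le2\,\mathbb E_t\int|f-h_{\mathbf n}|(b/\sigma,y)\,\varphi(y)\,dy .$$
The density of $b\sim\mathcal N(0,\sigma^2)$ is at least $\varepsilon^{1/4}$ on $|b|\le R_0/2$. Integrating over $b$ proves (i). ∎

**Proof of Theorem 3(ii).** Let $H(p)=\mathbb E\,\Gamma_{r(p)}(Ga(b),Ga(b'))-c_*$. By (F1), $H(p)\le\varepsilon+\Delta(b)+\Delta(b')$. So the positive part of $H$ has integral $O(\varepsilon^{1/4})$ over the disc $|p|\le R_0/2$.

**Step 1: Rotate the edge.** Let $Y\sim\mathcal N(0,I-pp^\top)$ be independent of $G$. Then
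$$H(p)=\mathbb E[\operatorname{sgn}\langle Gp+Y,e\rangle\operatorname{sgn}\langle Gp+Y,e'\rangle]-c_*.$$
For $p=R(\cos\omega,\sin\omega)$, the vector $Gp+Y$ is distributed as the rotation by $\omega$ of
$$(N_1,N_2)=(RG+\sqrt{1-R^2}\,Z_1,\ Z_2),$$
with independent standard normals $Z_1,Z_2$. Let $\chi_R$ be the argument of $(N_1,N_2)$. Then
$$H(p)=\mathbb E\,s(\omega+\chi_R),\qquad s(\omega)=\operatorname{sgn}(\cos\omega)\operatorname{sgn}(\cos(\omega-\theta))-c_*.$$

The function $s$ has mean zero. Hence $H$ has mean zero on every circle about the origin, and $|H|$ also has integral $O(\varepsilon^{1/4})$ over the disc. The second Fourier coefficient of $s$ has modulus $\frac2\pi\sin\theta\ne0$. Taking that coefficient of $H$ on each circle yields
$$\int_0^{R_0/2}|\mathbb E\cos2\chi_R|\,R\,dR\le C\varepsilon^{1/4}.\tag{5}$$

**Step 2: Extract the Laplace transform.** Define
$$U(\tau)=(1-\tau)^{-1/2}\,\mathbb E\exp\Big(-\frac{\tau G^2}{2(1-\tau)}\Big).$$
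We have
$$1-\cos2\chi_R=\frac{2N_2^2}{N_1^2+N_2^2}=\int_0^\infty N_2^2\,e^{-u(N_1^2+N_2^2)/2}\,du.$$
Integrating out $Z_1,Z_2$ shows that the integrand has expectation $(1+u)^{-2}U(\tau)$, where $\tau=R^2u/(1+u)$. Since $d\tau=R^2(1+u)^{-2}du$,
$$V(R^2):=\int_0^{R^2}(U(\tau)-1)\,d\tau=-R^2\,\mathbb E\cos2\chi_R .$$
By (5), $\int_0^{R_0^2/4}|V|\le C\varepsilon^{1/4}$.

**Step 3: Differentiate.** Given $\lambda$ as in (ii), let $\tau=2\lambda/(1+2\lambda)\in[\varepsilon^{1/20},R_0^2/8]$ and $\delta=\varepsilon^{1/10}$. The quantity
$$\delta^{-2}\int_\tau^{\tau+\delta}\big(V(x+\delta)-V(x)\big)\,dx=O(\varepsilon^{1/20})$$
is a weighted average of $U-1$ over $[\tau,\tau+2\delta]$. On this interval $|U'|\le C/\tau$, because $G^2e^{-\lambda G^2}\le1/\lambda$. Hence $|U(\tau)-1|\le C\varepsilon^{1/20}$. Finally, $U(\tau)=\mathbb Ee^{-\lambda G^2}/\mathbb Ee^{-\lambda Z^2}$, which proves (ii). ∎

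## 5. Margin Bound: From the Laplace Transform to 2/π

We majorize the margin by a polynomial in $e^{-\lambda G^2}$. One-sided approximation of this kind goes back to the Tauberian remainder theorem of Freud (1951).

**Proof of Theorem 3(iii).** Let $n=\lfloor\log(1/\varepsilon)/100\rfloor$. The positive $b$ for which
$$\lambda:=2a(b)^2/\pi\in[\lambda_0/(2n),\ \lambda_0/n]$$
form an interval of length $\Theta(n^{-1/2})$. By (i), one of them has $\Delta(b)\le C\sqrt n\,\varepsilon^{1/4}$. Fix it, write $a=a(b)$, and define $\psi(x)\in[0,\pi/2)$ by $\cos^2\psi(x)=e^{-\lambda x^2}$.

A centered square has no more Gaussian measure than the centered disc of equal area. This is Pólya's inequality $\mu(s)^2\le1-e^{-2s^2/\pi}$, and it gives $\mu(Ga)\le\sin\psi(G)$.

**Step 1: A majorant.** Let $F$ be the Fejér–Korovkin kernel of degree $2n$. It is a nonnegative even trigonometric polynomial with mean $1$ and $\hat F(1)=\cos\frac\pi{2n+2}$. Put $T=(F*|\sin|)/\hat F(1)$. Then
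$$T\ge\frac{|F*\sin|}{\hat F(1)}=|\sin|,\qquad\int_0^{\pi/2}(T-\sin)=\frac1{\hat F(1)}-1=O(n^{-2}).\tag{6}$$

Also $T(\psi)=\sum_{j\le n}c_j\cos2j\psi$ with $|c_j|\le4$. Each $\cos2j\psi$ is a shifted Chebyshev polynomial of degree $j$ in $\cos^2\psi$, whose coefficients have absolute sum at most $6^j$. Applying (ii) at $\lambda,2\lambda,\dots,n\lambda$ gives
$$\mathbb E\,T(\psi(G))\le\mathbb E\,T(\psi(Z))+C6^n\varepsilon^{1/20}\le\mathbb E\,T(\psi(Z))+C\varepsilon^{0.03}.$$

**Step 2: The Gaussian value.** Let $x(\psi)\ge0$ be the inverse of $\psi$. Since $\lambda x^2\ge\sin^2\psi$,
$$x'(\psi)=\frac{\tan\psi}{\lambda x}\le\frac1{\sqrt\lambda\cos\psi}.$$
Moreover, $2\varphi(x)=\sqrt{2/\pi}\,(\cos\psi)^{1/\lambda}$. So $\psi(Z)$ has density at most $\sqrt{2/(\pi\lambda)}=1/a$. By (6),
$$\mathbb E\,T(\psi(Z))\le\mathbb E\sin\psi(Z)+\frac C{an^2}\le\sqrt\lambda\,\mathbb E|Z|+\frac C{an^2}=\frac{2a}\pi+\frac C{an^2}.$$

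Altogether, $\mathbb E\mu(t(b))\le2a/\pi+C/(an^2)+C\varepsilon^{0.03}$. Since $b^2=\Theta(1/n)$ and $a=b(1+O(1/n))$, this is at most $(2/\pi+C/n)\,b$. ∎

## 6. Hard Instances: SDP Gap & Unique Games Hardness

Minimax turns Theorem 3 into one hard distribution of edges. The passage from such a distribution to instances follows Feige & Schechtman (2002), Khot et al. (2007) and Austrin (2010), with the margins added.

Call $(b,b')$ *allowed* if the corresponding $p$ has $|p|\le2R_0$. An allowed pair satisfies
$$|b\pm b'|\le|p|\sqrt{2\pm2\rho}<1\pm\rho,\qquad r=r(p)\in[-0.8,-0.6].$$

**Lemma 5.** *Let $\beta_1=2/\pi+C_1/\log(1/\varepsilon)$, with $C_1$ large enough. There are a finite set $B\subset[-2R_0,2R_0]$ and a distribution $\nu$ on allowed pairs in $B^2$ with the following property. Every random $t\in[-\infty,\infty]^B$ with $\mathbb E\mu(t_b)\ge\beta_1b$ for all positive $b\in B$ satisfies*
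$$\mathbb E_\nu\mathbb E_t\,\Gamma_r(t_b,t_{b'})\ge c_*+10\varepsilon.$$

**Proof.** Let $B=\delta\mathbb Z\cap[-2R_0,2R_0]$, where $\delta$ is a small constant times $\varepsilon$. Consider the vectors $(\mathbb E_t\Gamma_r(t_b,t_{b'}))$ indexed by allowed pairs. As the law of $t$ varies subject to the margin conditions, they form a compact convex set.

Suppose one of these vectors has all coordinates at most $c_*+10\varepsilon$. Extend its $t$ to $[-R_0,R_0]$ by rounding $b$ up to the grid. Then $\mathbb E\mu(t(b))\ge\beta_1b$ for every positive $b$. A pair with $|p|\le R_0$ rounds to an allowed pair, and its $r$ changes by $O(\delta)$. By (F1), the hypothesis of Theorem 3 holds with $11\varepsilon$. This contradicts (iii) when $C_1$ is large.

So every vector in the set has a coordinate above $c_*+10\varepsilon$. The minimax theorem supplies $\nu$. ∎

For the rest of this section, let $\beta=2/\pi+2C_1/\log(1/\varepsilon)$ and $c_0=(1-\rho)/2$. Note that $(1-c_*)/2=\alpha_{GW}c_0$.

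**Proof of Theorem 1(a).** Partition $\mathbb R^D\setminus\{0\}$ into finitely many cones $Q$ of small angular diameter, with unit representatives $u_Q$. Take $v_0\perp\mathbb R^D$. For each $b\in B$, create a vertex $(b,Q)$ with margin $\max(b,0)$ and vector $bv_0+\sqrt{1-b^2}\,u_Q$.

To draw an edge, take $(b,b')\sim\nu$ and $r$-correlated Gaussian vectors $x,x'$. Connect $(b,Q(x))$ to $(b',Q(x'))$ by a cut edge. The weight of an edge is its probability.

As $D$ grows and the cones shrink, the inner product across a random edge tends in probability to $\rho$. The triangle inequalities are strict at $\rho$. Deleting edges of vanishing total weight therefore leaves a feasible solution of value at least $c_0-\varepsilon$.

Given $z$, let $f_b(x)=z_0z_{(b,Q(x))}$, and define $t_b$ by $\mu(t_b)=\mathbb E_xf_b$. If $z$ is $\beta$-feasible, Lemma 5 applies to $t$. By (F2), the expected cut weight is at most
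$$\alpha_{GW}c_0-5\varepsilon<(\alpha_{GW}-\varepsilon)(c_0-\varepsilon).\qquad∎$$

**Two Cited Results:**

- ▶ **Khot et al. (2007).** The Unique Games Conjecture implies the following for every $\zeta>0$ and all large $q$. Given weighted equations $\ell(v)=\ell(u)+s$ over $\mathbb Z_q$, it is NP-hard to distinguish optimum at least $1-\zeta$ from optimum at most $\zeta$.
- ▶ **Mossel (2010, Theorem 1.14).** Let $(x_j,x_j')$ be i.i.d. pairs of signs with full support and correlation coefficient $r<0$. For each $\varepsilon>0$ there is $\tau>0$, independent of the number of coordinates, with the following property. If $[-1,1]$-valued $f,f'$ have means $\mu(t),\mu(t')$ and all influences at most $\tau$, then $\mathbb Ef(x)f'(x')\ge\Gamma_r(t,t')-\varepsilon/2$.

**Proof of Theorem 1(b).** List each equation in both directions. Create a vertex $(v,b,x)$ for each variable $v$, each $b\in B$ and each $x\in\{\pm1\}^{\mathbb Z_q}$. Its margin is $\max(\bar x,0)$, where $\bar x$ is the average coordinate. Write $(x^s)_j=x_{j-s}$. Draw a cut edge as follows:

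1. Choose $u$ by weighted degree, and two independent equations $\ell(v)=\ell(u)+s$ and $\ell(v')=\ell(u)+s'$ at $u$.
2. Draw $(b,b')\sim\nu$. Draw i.i.d. pairs $(x_j,x_j')$ with means $b,b'$ and $\mathbb E[x_jx_j']=\rho$.
3. Connect $(v,b,x^s)$ to $(v',b',(x')^{s'})$.

**Completeness.** Suppose $\ell$ satisfies weight at least $1-\zeta$. Set $z_0=1$ and $z_{(v,b,x)}=x_{\ell(v)+j}$ for one uniformly random $j\in\mathbb Z_q$. This assignment is $1$-feasible, and it shows that $\mathrm{OPT}\ge(1-2\zeta)c_0$.

**Soundness.** Suppose the optimum is at most $\zeta$, and fix $z$. Let $F_{v,b}(x)=z_0z_{(v,b,x)}$, and let $f_{u,b}(x)$ be the average of $F_{v,b}(x^s)$ over the equations at $u$. Use the $b$-biased product measure for these functions, and define $t_{u,b}$ by $\mu(t_{u,b})=\mathbb Ef_{u,b}$.

Let $\mathcal T$ resample each coordinate with probability $\gamma$. We have
$$\mathbb E f_{u,b}(x)f_{u,b'}(x')=\sum_Sr^{|S|}\hat f_{u,b}(S)\hat f_{u,b'}(S).$$
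Since $|r|\le0.8$, applying $\mathcal T$ to both functions changes this by $O(\gamma)$. Choose $\gamma$ to make the change at most $\varepsilon/2$, and choose $\tau$ to work for all pairs in the support of $\nu$.

Call $u$ *bad* if some $\mathcal Tf_{u,b}$ has a coordinate $j$ with influence above $\tau$. For all other $u$, Mossel's theorem gives
$$\mathbb E f_{u,b}(x)f_{u,b'}(x')\ge\Gamma_r(t_{u,b},t_{u,b'})-\varepsilon.$$

Influence is convex. So at a bad $u$, at least a $\tau/2$ fraction of the equations have $\mathrm{Inf}_{j+s}(\mathcal TF_{v,b})\ge\tau/2$. The influences of $\mathcal TF_{v,b}$ sum to at most $1/\gamma$. Hence each $v$ has a list of at most $2|B|/(\gamma\tau)$ such coordinates, over all $b$.

Let each variable independently toss a fair coin and take either its coordinate $j$ or a random member of its list, where these exist. The expected satisfied weight is $\Omega(\Pr[u\text{ bad}]\,\gamma\tau^2/|B|)$. Thus $\Pr[u\text{ bad}]\le\varepsilon$ when $\zeta$ is small enough.

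Now let $z$ be random and $\beta$-feasible. For positive $b\in B$ and large $q$,
$$\mathbb E_{z,u}\,\mu(t_{u,b})\ge\beta b-\Pr[\bar x\le0]\ge\beta b-e^{-qb^2/2}\ge\beta_1b.$$
Apply Lemma 5 to $(t_{u,b})_{b\in B}$, with both $z$ and $u$ random. The expected cut weight is at most $\alpha_{GW}c_0-3\varepsilon$.

In the completeness case, an $(\alpha_{GW}-\varepsilon,\beta)$-algorithm achieves at least $\alpha_{GW}c_0-2\varepsilon$ for small $\zeta$. Averaging repeated runs distinguishes the two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 7. Matching Algorithm: Modulated Hyperplane Rounding

**Idea:** Add an oscillation of frequency $K$ to the law of the anchor coordinate $G$. The margin $\mu(a|G|)$ has a kink at $G=0$, so it gains order $K^{-2}$. Cut probabilities on critical edges are smooth in $G$, so they change by only $e^{-\Omega(K^2)}$. This smoothness fails for vectors near $\pm v_0$, and those receive a correction.

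**The Rounding:** Fix a large constant $a_0\ge8$ and a small constant $\delta>0$. Let $K$ be large, and define
$$p_K(G)=\varphi(G)-\frac\delta K\,\frac{d}{dG}\big(e^{-G^2}\sin KG\big).$$
This function integrates to $1$ and satisfies $|p_K-\varphi|\le C\delta\varphi$. It is therefore a density with $\varphi/2\le p_K\le2\varphi$, and it can be sampled by rejection.

With probability $1/2$, use ordinary hyperplane rounding. Otherwise draw $G\sim p_K$ and a standard Gaussian vector $g$, and output
$$z_0=\operatorname{sgn}G,\qquad z_i=\operatorname{sgn}\big(a_iG+d_{a_i}(G)+\langle g,v_i^\perp\rangle\big),\qquad a_i=a(b_i).$$
If $|b_i|=1$, put $z_i=b_iz_0$. We call this the *modulated branch*.

**The Correction:** Write $A=\sqrt{a^2+2}$, so that $e^{-G^2}\varphi(aG)=\varphi(AG)$. If $|a|\le a_0$, set $d_a=0$. Otherwise let $\kappa=K/A$ and $J=\lceil\kappa^2/10\rceil$. Let $P$ be the Hermite expansion of $W\mapsto\sin\kappa W$, truncated at degree $J$. Set
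$$d^\circ(G)=-\frac{\delta a}K\cdot\frac{e^{-G^2}P(AG)}{p_K(G)},\qquad d_a=d^\circ\cdot\mathbf 1\{|d^\circ|(1+A|G|)\le1\}.$$

**Proof of Theorem 2.** Negating $v_i$ negates $z_i$, so it suffices to treat cut edges. Implied constants do not depend on $a_0,\delta,K$ unless stated. With $W=AG$, we use
$$\varphi(aG+s)=\varphi(aG)\big(1+O(|s|(1+|W|))\big)\qquad\text{if }|s|(1+|W|)\le1.\tag{7}$$

**Step 1: Comparison with a hyperplane.** By (7) and $\|P\|_2\le1$, the correction changes $z_i$ with probability at most
$$C\int p_K\,|d^\circ|\,\varphi(aG)\,dG\le C\delta/K.$$
Also, $p_K$ is within $O(\delta)$ of $\varphi$ in total variation. So the joint law of any two signs is within $O(\delta)$ of its law under hyperplane rounding.

**Step 2: Margins.** By symmetry, take $b=b_i>0$. If $b\ge1/2$, then $\frac2\pi\arcsin b\ge(\frac2\pi+\frac1{12\pi})b$. Step 1 preserves half of this slack when $\delta$ is small.

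If $b<1/2$, there is no correction. In the modulated branch, integration by parts gives
$$\mathbb E[z_0z_i]=\int p_K(G)\,\mu(a|G|)\,dG=\frac2\pi\arcsin b+\frac{4\delta a}K\int_0^\infty\varphi(AG)\sin KG\,dG .$$
Two further integrations by parts show that the last integral is $\varphi(0)/K+O(K^{-2})$. For large $K$, the gain is at least $\delta b/K^2$. Since $m_ib_i\ge m_i^2$, the full algorithm is $(2/\pi+\delta/(2K^2))$-feasible.

**Step 3: Noncritical edges.** Consider an edge $\{1,2\}$ with angle $\omega=\arccos\rho_{12}$. If $\omega\le2/\pi$, the ordinary branch alone contributes
$$\frac\omega{2\pi}\ge\frac{\omega^2}4\ge\frac{1-\rho_{12}}2.$$
For all other $\rho_{12}\notin[-0.8,-0.6]$, the difference $\omega/\pi-\alpha_{GW}(1-\rho_{12})/2$ is at least a positive constant. Step 1 handles these edges when $\delta$ is small.

It remains to show that the modulated branch satisfies
$$\mathbb E[z_1z_2]\le\tfrac2\pi\arcsin\rho_{12}+Ce^{-cK^2}\qquad\text{for }\rho_{12}\in[-0.8,-0.6],\tag{8}$$
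where these two constants may depend on $a_0$. Taking $K$ to be a large constant times $\sqrt{\log(1/\varepsilon)}$ then proves the theorem.

**Step 4: An exact formula.** Assume first that $|b_1|,|b_2|<1$, and let $r=\langle v_1^\perp,v_2^\perp\rangle$. By the triangle inequalities, $r$ is the correlation coefficient of two random signs whose product has mean $\rho_{12}\ne\pm1$. Hence $|r|<1$. Put $A_i=\sqrt{a_i^2+2}$ and
$$u_1=\frac{a_2-ra_1}{\sqrt{1-r^2}},\qquad u_2=\frac{a_1-ra_2}{\sqrt{1-r^2}}.$$
Direct expansion gives $A_1^2+u_1^2=A_2^2+u_2^2$.

Without corrections, (F1) and integration by parts give
$$\int p_K(G)\,\Gamma_r(a_1G,a_2G)\,dG=\tfrac2\pi\arcsin\rho_{12}+I_1+I_2,$$
where
$$I_i=\frac{2\delta a_i}K\int\varphi(A_iG)\sin(KG)\,\mu(u_iG)\,dG=2\sqrt{\tfrac2\pi}\,\delta a_i\int_0^{u_i}\frac{e^{-K^2/(2(A_i^2+u^2))}}{(A_i^2+u^2)^{3/2}}\,du.\tag{9}$$
To check the second equality, differentiate in $u_i$ and use $\mathbb E[Z\sin sZ]=se^{-s^2/2}$.

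If $|a_1|,|a_2|\le a_0$, compactness keeps $|r|$ away from $1$. The $u_i$ are then bounded, and (9) implies (8).

**Step 5: An endpoint near the anchor.** In the remaining case we may assume $a_1>a_0$, after relabeling and negating both vectors if necessary. The triangle inequalities give
$$|b_2-\rho_{12}|\le1-b_1\le\frac1{1+a_1^2},\qquad|\rho_{12}-b_1b_2|\le2(1-b_1^2).$$
It follows that
$$-2\le a_2\le-\tfrac12,\qquad|r|\le4/a_1,\qquad|u_1|\le7,\qquad u_2>0.$$
In particular, only vertex 1 is corrected. Put $\Lambda=\delta e^{-\kappa^2/2}/K^2$, where $\kappa=K/A_1$. We show that vertex 2 gains order $\Lambda$ and vertex 1 loses less.

*The gain from vertex 2.* Multiplying the last integrand in (9) by $u/\sqrt{A_2^2+u^2}\le1$ makes it an exact derivative. Since $A_2^2+u_2^2\ge A_1^2$ and $A_2^2\le6$,
$$I_2\le-\sqrt{\tfrac2\pi}\,\frac\delta{K^2}\Big(e^{-K^2/(2(A_2^2+u_2^2))}-e^{-K^2/(2A_2^2)}\Big)\le-\tfrac34\Lambda+e^{-K^2/12}.\tag{10}$$

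*The effect of the correction.* Drop the subscript 1. By (F1), the correction changes $\Gamma_r$ by
$$\int_0^{d_a}2\varphi(aG+s)\,\mu\Big(uG-\frac{rs}{\sqrt{1-r^2}}\Big)ds=2d^\circ\varphi(aG)\mu(uG)+O\Big(\frac{(d^\circ)^2(1+W^2)\varphi(aG)}A\Big).$$
When $d_a=d^\circ$, this follows from (7), $|r|=O(1/A)$ and $|\mu(uG)|=O(|W|/A)$. Otherwise $|d^\circ|(1+|W|)>1$, and the error term absorbs the main term.

Integrate against $p_K$, using $p_K\ge\varphi/2$ in the error term, and add $I_1$. The total contribution of vertex 1 is
$$\frac{2\delta a}{KA}\,\mathbb E\big[(\sin\kappa Z-P(Z))\,\mu(uZ/A)\big]+O\Big(\frac{\delta^2}{K^2}\,\mathbb E\big[P(Z)^2(1+Z^2)\big]\Big).\tag{11}$$

*The second term of (11).* The squared normalized Hermite coefficients of $\sin\kappa Z$ are $e^{-\kappa^2}\kappa^{2j}/j!$ for odd $j$, and $0$ for even $j$. Thus
$$\|P\|_2^2\le e^{-\kappa^2}4^J\sum_j\frac{(\kappa^2/4)^j}{j!}\le4e^{-0.6\kappa^2}.$$
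The Hermite recurrence gives $\mathbb E[Z^2P(Z)^2]\le4(J+1)\|P\|_2^2$. So the second term is $O(\delta\Lambda)$.

*The first term of (11).* We have $\mu(uW/A)=\mathbb E_Z\operatorname{sgn}(\tau W+\sqrt{1-\tau^2}\,Z)$ for some $|\tau|\le7/A$. Its Hermite coefficients are therefore those of $\operatorname{sgn}$ multiplied by $\tau^j$.

Let $\xi=1400/A^2$, and take $a_0$ large enough that $\xi\le1/2$. Since $\kappa^2\le10J$, we have $\xi\le14000J/K^2$. For $j>J$, the bound $j!\ge(j/e)^j$ gives $(\kappa\tau)^{2j}/j!\le\xi^j$. By Cauchy–Schwarz,
$$\big|\mathbb E[(\sin\kappa Z-P(Z))\,\mu(uZ/A)]\big|^2\le2e^{-\kappa^2}\xi^{J+1}\le\frac{Ce^{-\kappa^2}J\xi^J}{K^2}\le\frac{Ce^{-\kappa^2}\xi}{K^2}.$$
So the first term is $O(\Lambda/a_0)$.

Choose $a_0$ large and $\delta$ small enough that (11) is at most $\Lambda/2$. Then (10) gives (8).

Finally, if $b_1=1$, then $b_2=\rho_{12}$. Let $b_1\uparrow1$ with $b_2$ and $\rho_{12}$ fixed. The triangle inequalities hold along this limit, and $z_1\to z_0$ in probability because $|d_a|\le1$. So (8) holds here too, and the case $b_1=-1$ is symmetric. ∎

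## 8. Caveats & Future Work

> **Caveat: Scope of the Lower Bound.** Up to an affine change, Worah's objective is a signed MAX-CUT objective with uniform weights on all case–control pairs, and the gene test is optimized together with the vectors. Our hard instances use general weights and prescribed margins. They show that $2/\pi$ cannot be raised by a rounding that keeps the Goemans-Williamson guarantee on every edge. They do not limit methods that exploit the uniform weights, and they do not address the poster's sensitivity or specificity bounds.

**Future Work:**

- ▶ **1. Explicit Constants:** Lemma 4 uses compactness, so the constant in Theorem 1 is not explicit. The coefficient of $1/\log(1/\varepsilon)$ remains open.
- ▶ **2. The SDP Without Triangle Inequalities:** Theorem 1 still applies, but the proof of Theorem 2 does not. The margin available there may be smaller.

**References:** Austrin (*SIAM J. Comput.*, 2010); Austrin, Benabbas & Georgiou (*ACM Trans. Algorithms*, 2016); Austrin & Stanković (*APPROX*, 2019); Borell (*Z. Wahrsch. Verw. Gebiete*, 1985); Brakensiek, Huang, Potechin & Zwick (arXiv:2512.04951, 2025); Cicalese & Leonardi (*Arch. Ration. Mech. Anal.*, 2012); Eldan (*Invent. Math.*, 2015); Feige & Schechtman (*Random Struct. Algorithms*, 2002); Freud (*Acta Math. Acad. Sci. Hungar.*, 1951); Goemans & Williamson (*J. ACM*, 1995); Khot (*STOC*, 2002); Khot, Kindler, Mossel & O'Donnell (*SIAM J. Comput.*, 2007); Lewin, Livnat & Zwick (*IPCO*, 2002); Mossel (*Geom. Funct. Anal.*, 2010; arXiv:math/0703683); Mossel & Neeman (*J. Eur. Math. Soc.*, 2015); Mossel, O'Donnell & Oleszkiewicz (*Ann. Math.*, 2010); Nelson (*J. Funct. Anal.*, 1973); OpenAI (*The Unique Games Theorem*, preprint, github.com/openai/math, 2026); Raghavendra & Tan (*SODA*, 2012); Worah (*AISTATS*, 2026, and the accompanying poster).

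**AI Use Statement:** An AI system produced the results and text of this paper. No proof relies on computer calculation.
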